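\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[vlined,ruled,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}

\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\abf}{\mathbf{a}}
\newcommand{\bbf}{\mathbf{b}}
\newcommand{\ubf}{\mathbf{u}}
\newcommand{\vbf}{\mathbf{v}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\OPT}{\mathrm{OPT}}
\DeclareMathOperator*{\argmax}{arg\,max}

\begin{document}

\title{Optimal Approximation of Profit in Budget-Constrained Product-Mix Auctions with Separable Power Costs}
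\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how well the optimal envy-free profit in the arctic Product-Mix auction can be approximated when $x$ units of good $i$ cost the seller $c_ix^d$, for a fixed rational $d>1$. The answer is a constant $\rho_d$ given by a differential equation; numerically, $\rho_2\approx1.176$. For every fixed $\varepsilon>0$, a descending procedure based on minimum cuts attains the ratio $\rho_d+\varepsilon$ in polynomial time, for arbitrary bids and any number of goods. A constant ratio below $\rho_d$ would approximate Vertex Cover within a constant below $2$. For all efficiently computable separable convex costs of elasticity at least $d$, the same procedure has ratio at most $1+4(\rho_d-1)+\varepsilon$.
\end{abstract}

\section{Introduction}\label{sec:intro}

The arctic Product-Mix auction sells substitutable assets to bidders who have limited amounts of money. It was designed for the exchange of Iceland's blocked offshore accounts \citep{Kle18} and has since been proposed for restructuring sovereign debt \citep[see][]{BKL26}. We use the model of \citet{Fic22}, with a separate cost curve for each good.

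The seller offers $n$ divisible goods and receives a finite set $\B$ of bids. A bid $\bbf\in\B$ states a rational value $b_i\ge0$ per unit of each good $i$ and a rational budget $\beta(\bbf)>0$. We write $\beta(\B')$ for the total budget of $\B'\subseteq\B$. Every good has a positive value in some bid. At prices $\p\in\R^n_{>0}$ the bid demands the bundles
\[
D^{\bbf}(\p)=\argmax\{\langle\bbf-\p,\x\rangle:\x\in\R^n_{\ge0},\ \langle\p,\x\rangle\le\beta(\bbf)\}.
\]
Thus it buys only goods $i$ with $b_i/p_i=\max\{1,\max_jb_j/p_j\}$, and it spends its whole budget if this maximum exceeds $1$. An outcome consists of prices and a bundle $\x^{\bbf}$ for each bid. It is \emph{envy-free} if every bid receives a demanded bundle. Supplying $x$ units of good $i$ costs $\psi_i(x)$, where $\psi_i:\R_{\ge0}\to\R\cup\{+\infty\}$ is convex, nondecreasing and lower semi-continuous with $\psi_i(0)=0$. The seller's optimal profit is
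\begin{equation}\label{eq:problem}
\OPT=\max\Big\{\sum_{i=1}^n\big(p_ix_i-\psi_i(x_i)\big):\ \p\in\R^n_{>0},\ \x=\sum_{\bbf\in\B}\x^{\bbf},\ \x^{\bbf}\in D^{\bbf}(\p)\ \forall\bbf\in\B\Big\}.
\end{equation}
An algorithm has \emph{ratio} $R$ if it always returns an exactly envy-free outcome with profit at least $\OPT/R$.

Throughout, $d>1$ is a fixed rational number. \emph{Power costs of degree $d$} are the costs $\psi_i(x)=c_ix^d$ with rational $c_i>0$. The case $d=2$ corresponds to linear supply curves through the origin. More generally, the costs have \emph{elasticity at least $d$} if
\[
\psi_i(sx)\le s^d\psi_i(x)\qquad\text{for all }i,\ x\ge0\text{ and }0<s\le1,
\]
and no $\psi_i$ is identically $0$ or identically $+\infty$ on $\R_{>0}$. This allows supply caps and different exponents for different goods. For such costs the price-taking profit
\[
\varphi_i(q)=\max_{x\ge0}\big(qx-\psi_i(x)\big)
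\]
is attained and positive for every $q>0$. We call the costs \emph{efficiently computable} if, for rational $p,m>0$, we can find in polynomial time the value $\varphi_i(p)$ and a rational $x\in[0,m/p]$ maximizing $px-\psi_i(x)$, both up to any fixed relative error in value. Power costs have this property.

\section{Contribution}

\citet{Fic22} proved that an enumeration due to Klemperer and DotEcon solves Problem~\eqref{eq:problem} by inspecting at most $|\B|^nn!$ price vectors. He left open the hardness of the problem and the existence of efficient approximation algorithms. \citet{FGL25} showed that a competitive equilibrium is optimal when a fixed supply is available at no cost. Competitive equilibria can now be computed in polynomial time for separable piecewise-linear convex costs \citep{GLV26}, even in strongly polynomial time \citep{BKL26}. With costs, however, they need not maximize profit. One good with cost $x^d$ and one bid of very high value already show a loss approaching the factor $d/(d-1)$, which is $2$ for quadratic costs. The distinction mattered in Iceland, where the government wanted to keep the option of using its market power \citep{GLV26}.

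We answer both of Fichtl's questions for power costs, with matching constants. Put
\[
d'=\frac d{d-1},\qquad
\gamma=\frac{(d-1)^{d-1}}{d^d}=\max_{c\ge0}\frac c{(1+c)^d}=\max_{0\le\sigma\le1}(\sigma-\sigma^{d'}).
\]
Let $r(t)>1$ be the solution on $0<t<1/(d-1)$ of
\begin{equation}\label{eq:ode}
(d-1)(r-1)\Big(1+d\cdot\frac{t\,r'}{r}\Big)=\frac{1-(d-1)t}{1+t},\qquad r(0+)=d'.
\end{equation}
Let $t^*$ be the point at which $d\cdot t\,r(t)^{d-1}=1+t$, and set
\[
\rho=\rho_d=(d-1)\,t^*\,r(t^*)^d .
\]
Appendix~\ref{app} shows that $r$ and $t^*$ exist and are unique, and that
\begin{equation}\label{eq:bounds}
1+\frac\gamma2\ \le\ \frac1\gamma\ln\frac1{1-\gamma}\ \le\ \rho_d\ \le\ d\ln\frac d{d-1}.
\end{equation}
Hence $\rho_d=1+\Theta(1/d)$ as $d\to\infty$, and $\rho_d\sim\ln\frac1{d-1}$ as $d\to1$. Solving \eqref{eq:ode} numerically gives $\rho_2\approx1.176$, which corresponds to $85\%$ of the optimal profit.

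Theorem~\ref{thm:alg} gives a polynomial-time algorithm with ratio $\rho_d+\varepsilon$ for power costs of degree $d$, for every fixed $\varepsilon>0$. Theorem~\ref{thm:hard} turns any constant ratio below $\rho_d$ into a constant ratio below $2$ for Vertex Cover. Such a ratio is NP-hard under the Unique Games Conjecture \citep{KR08}, and unconditionally by a recent preprint \citep{OAI26}. For efficiently computable costs of elasticity at least $d$, our algorithm has ratio $(1+\gamma)\rho_d+\varepsilon$. By \eqref{eq:bounds} we have $(1+\gamma)\rho_d-1\le4(\rho_d-1)$. So on this larger class the excess of the ratio over $1$ is within a factor $4$ of the lower bound, uniformly in $d$.

The closest approximation results that we know concern unit-demand buyers. Without costs, a logarithmic ratio is achievable \citep{GHK05} and nearly optimal under a standard complexity assumption \citep{CLN13}. With convex costs, \citet{AKS15} obtain the ratio $1.88$ in large markets. They assume that each buyer values all acceptable goods equally, and that the demand curves have monotone hazard rate and a common maximum value. We restrict only the costs.

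We use several known ideas. Moving the prices of a set that violates Hall's condition goes back to \citet{DGS86}, with a descending version in \citet{MP09}. Our functions come from an analogue of the usual equal-revenue distribution. Reductions from independent sets to pricing, including ones that use graph products, appear in \citet{BK07} and \citet{CLN13}.

\section{The Algorithm}

The algorithm keeps a base price $q_i$ for each good and gives the good the profit target $\varphi_i(q_i)/\rho$. It maintains the invariant that no vector of markups over the base prices hurts the bidders by more than a certain allowance. This invariant bounds $\OPT$ in terms of the sum of the targets. The base prices start high and are lowered step by step. When the descent stops, a markup vector that nearly violates the invariant lets all goods reach their targets at once.

\begin{theorem}\label{thm:alg}
Fix a rational $d>1$ and $\varepsilon_0>0$. With suitable constant parameters, Algorithm~\ref{alg} runs in polynomial time and has ratio at most
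\begin{enumerate}
\item[(a)] $\rho_d+\varepsilon_0$ for power costs of degree $d$;
\item[(b)] $(1+\gamma)\rho_d+\varepsilon_0$ for efficiently computable costs of elasticity at least $d$.
\end{enumerate}
\end{theorem}

In this section the costs have elasticity at least $d$. For $0<\sigma\le1$ we then have
\begin{equation}\label{eq:phi}
\sigma^{d'}\varphi_i(q)\le\varphi_i(\sigma q)\le\sigma\varphi_i(q).
\end{equation}
The left inequality follows by multiplying an optimal quantity for $q$ by $\sigma^{1/(d-1)}$, and it is an equality for power costs. The right one holds because $\varphi_i$ is convex and $\varphi_i(0)=0$.

We need two functions of the logarithmic markup $\mu\ge0$. The function $\ell$ measures the harm done to a bidder. The function $M$ gives the money that a good needs per unit of its target. They are constructed in Appendix~\ref{app}.

\begin{proposition}\label{prop:schedule}
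There are functions $\ell,M:\R_{\ge0}\to\R$ with the following properties, where $g(\mu)=\int_0^\mu M\ell'$ and $\sigma(\mu)=(1-\ell(\mu))e^\mu$.
\begin{enumerate}
\item[(a)] $\ell(0)=0$ and $\lim_{\mu\to\infty}\ell(\mu)=1$. The functions $\ell'$ and $M$ are continuous, positive and nonincreasing, and $M<d'$.
\item[(b)] $\gamma\,(M(\mu)e^{-\mu})^d=\rho^{d-1}(M(\mu)-1)$.
\item[(c)] $g(\mu)=\rho\,(1-\sigma(\mu)^{d'})$. In particular, $0<\sigma\le1$ and $g\le\rho$.
\end{enumerate}
\end{proposition}

\begin{lemma}\label{lem:target}
Let $q>0$, $\mu\ge0$, $p=e^\mu q$ and $A=\varphi_i(q)/\rho$. There is $x\ge0$ with $px\le M(\mu)A$ and $px-\psi_i(x)\ge A$.
\end{lemma}
\begin{proof}
Let $\bar x$ attain $\varphi_i(q)$ and write $\psi_i(\bar x)=c\varphi_i(q)$, so that $q\bar x=(1+c)\varphi_i(q)$. If $p\bar x\le M(\mu)A$, take $x=\bar x$, which earns at least $\varphi_i(q)\ge A$. Otherwise take $x=s\bar x$ with $s=M(\mu)e^{-\mu}/(\rho(1+c))<1$. Then $px=M(\mu)A$, and Proposition~\ref{prop:schedule}(b) gives
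\[
\psi_i(x)\le s^dc\,\varphi_i(q)\le\gamma\,(M(\mu)e^{-\mu})^d\rho^{-d}\varphi_i(q)=(M(\mu)-1)A.\qedhere
\]
\end{proof}

Fix a small rational $\varepsilon\in(0,1/2)$. The algorithm uses finite tables in place of $\ell$ and $M$. They depend only on $d$ and $\varepsilon$.

\begin{lemma}\label{lem:tables}
There are a rational $\theta>1$ with $\delta:=\ln\theta\le\varepsilon^2$ and $\theta^{-d'-1}\ge1-\varepsilon$, an integer $T\ge2$, and positive rationals $\Delta_1\ge\dots\ge\Delta_T$ and $M_1,\dots,M_T$ with the following properties. Put $\ell_k=\sum_{j=1}^k\Delta_j$ and $g_k=\sum_{j=1}^k\Delta_jM_j$. Then for $0\le k<T$:
\begin{enumerate}
\item[(T1)] $\ell_k\ge\ell(k\delta)$, and $\ell_{T-1}\ge1$;
\item[(T2)] $M(k\delta)\le M_{k+1}\le d'$ and $g_{k+1}\le g(k\delta)+\varepsilon$;
\item[(T3)] $\theta^{-d'-1}(g_{k+1}-g_1)\ge(1-\varepsilon)g_k$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\zeta=\varepsilon/(2\rho)$ and choose $\bar\mu$ with $(1+\zeta)\ell(\bar\mu)\ge1$. Set $T=\lceil\bar\mu/\delta\rceil+1$ and
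\[
\Delta_j=(1+\zeta)\big(\ell(j\delta)-\ell((j-1)\delta)\big),\qquad M_j=M((j-1)\delta).
\]
The $\Delta_j$ are nonincreasing, and (T1) holds. The functions $\ell'$ and $M$ are positive and continuous on $[0,\bar\mu+1]$. So, as $\delta\to0$, we have $g_{k+1}-(1+\zeta)g(k\delta)\to0$ and $\Delta_{j+1}M_{j+1}/(\Delta_jM_j)\to1$, uniformly in $k$ and $j$. For small $\delta$, the upper bounds in (T2) are therefore strict, and so is (T3) for $k\ge1$. For $k=0$, (T3) is trivial. Rounding all $\Delta_j$ and $M_j$ up to a sufficiently fine rational grid preserves every requirement.
\end{proof}

We measure prices and values in powers of $\theta$. Let $w^{\bbf}_i=\lfloor\log_\theta b_i\rfloor$, with $w_i^{\bbf}=-\infty$ if $b_i=0$, and let $W$ be the largest finite $|w^{\bbf}_i|$. For $\y\in\Z^n$ put
\[
u^{\bbf}(\y)=\max\{0,\max_i(w^{\bbf}_i-y_i)\}.
\]
We say that $\bbf$ \emph{wants} $i$ at $\y$ if $w_i^{\bbf}-y_i=u^{\bbf}(\y)$. The set of bids that want some good of $J$ at $\y$ is $\Gamma_{\y}(J)$, and $\one_J$ is the indicator vector of $J$. The target of good $i$ at base price $\theta^z$ is a rational number $A_i(z)$, computed by a fixed deterministic routine, with
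\[
\varphi_i(\theta^z)/\rho\le A_i(z)\le\theta\varphi_i(\theta^z)/\rho .
\]
By \eqref{eq:phi},
\begin{equation}\label{eq:A}
A_i(z-1)\ge\theta^{-d'-1}A_i(z)\ge(1-\varepsilon)A_i(z).
\end{equation}
For a base $\z\in\Z^n$ and markups $\abf\in\{0,\dots,T\}^n$, the \emph{loss} of $\bbf$ is
\begin{equation}\label{eq:loss}
L^{\bbf}_{\z}(\abf)=u^{\bbf}(\z)-u^{\bbf}(\z+\abf)=\min\Big\{u^{\bbf}(\z),\ \min_j\big(u^{\bbf}(\z)-w^{\bbf}_j+z_j+a_j\big)\Big\}.
\end{equation}
It lies in $\{0,\dots,T\}$. Define
\[
F_{\z}(\abf)=\sum_{\bbf\in\B}\beta(\bbf)\,\ell_{L^{\bbf}_{\z}(\abf)}-\sum_iA_i(z_i)g_{a_i},\qquad
F^\varepsilon_{\z}(\abf)=F_{\z}(\abf)+\varepsilon\sum_iA_i(z_i)g_{a_i}.
\]

\begin{definition}
A base $\z$ is \emph{safe} if $F_{\z}(\abf)\le0$ for all $\abf\in\{0,\dots,T\}^n$.
\end{definition}

The last step of the algorithm sells a fixed supply $\s$. A \emph{clearing outcome} for $\s$ is an envy-free outcome with $\sum_{\bbf}\x^{\bbf}=\s$. For rational $\s\ge\mathbf0$, a rational clearing outcome exists and can be computed in polynomial time \citep{Vaz25,GTV26}. Goods with $s_i=0$ are simply priced above all bids.

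\begin{algorithm}[t]
\caption{descending\_targets}\label{alg}
\KwIn{Bids $\B$ and costs $\psi_1,\dots,\psi_n$}
\KwOut{An envy-free outcome}
Set $\z=(W,\dots,W)$\;
\Repeat{$E(J)\le0$}{
Find $\abf^*\in\{0,\dots,T\}^n$ maximizing $F^\varepsilon_{\z}$\;
Find $J\subseteq\{i:a_i^*=0\}$ maximizing $E(J)=M_1\sum_{i\in J}A_i(z_i-1)-\beta(\Gamma_{\z}(J))$\;
\lIf{$E(J)>0$}{set $\z=\z-\one_J$}
}
\For{$i=1,\dots,n$}{
Set $p_i=\theta^{z_i+a_i^*}$ and $m_i=(1-\varepsilon)A_i(z_i)M_{\max\{a_i^*,1\}}$\;
Find a rational $s_i\in[0,m_i/p_i]$ maximizing $p_is_i-\psi_i(s_i)$ up to a factor $1-\varepsilon$\;
}
\textbf{return} a clearing outcome for $\s$\;
\end{algorithm}

We first show that a safe base certifies an upper bound.

\begin{lemma}\label{lem:upper}
Let $\bar\rho=\rho$ for power costs of degree $d$, and $\bar\rho=(1+\gamma)\rho$ in general. If $\z$ is safe, then
\[
\OPT\le(\theta^{d'}\bar\rho+\varepsilon)\sum_iA_i(z_i).
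\]
\end{lemma}
\begin{proof}
Consider any envy-free outcome with prices $\p$ and total sales $\x$. Put
\[
y_i=\log_\theta p_i,\quad a_i=\min\{T,\max\{0,\lceil y_i\rceil-z_i\}\},\quad k_i=\max\{a_i-1,0\},\quad\sigma_i=\sigma(k_i\delta).
\]
We claim that $L^{\bbf}_{\z}(\abf)\ge k_i$ whenever $\bbf$ buys good $i$. We may assume $a_i\ge1$, so that $y_i>z_i+a_i-1$. Let $U=\log_\theta(b_i/p_i)\ge0$. Then
\[
u^{\bbf}(\z)\ge w^{\bbf}_i-z_i>U+y_i-1-z_i>U+a_i-2.
\]
If $a_j=T$, the $j$-th term in \eqref{eq:loss} is at least $T$. If $a_j<T$, then $z_j+a_j\ge y_j$, and envy-freeness gives $w^{\bbf}_j-z_j-a_j\le U$. So every term in \eqref{eq:loss} exceeds $a_i-2$. The claim follows because the loss is an integer.

By the claim, safety, (T2) and Proposition~\ref{prop:schedule}(c),
\[
\sum_i\ell_{k_i}p_ix_i\le\sum_{\bbf}\beta(\bbf)\ell_{L^{\bbf}_{\z}(\abf)}\le\sum_iA_i(z_i)g_{a_i}\le\sum_iA_i(z_i)\big(\rho(1-\sigma_i^{d'})+\varepsilon\big).
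\]
The rest of the profit from good $i$ is $(1-\ell_{k_i})p_ix_i-\psi_i(x_i)$. If $a_i=T$, this is at most $0$ by (T1). Otherwise $p_i\le\theta^{z_i+k_i+1}$, and (T1) gives $(1-\ell_{k_i})p_i\le\sigma_i\theta^{z_i+1}$. In both cases the rest is at most
\[
\varphi_i(\sigma_i\theta^{z_i+1})\le\theta^{d'}\varphi_i(\sigma_i\theta^{z_i}).
\]
By \eqref{eq:phi}, this is at most $\theta^{d'}\rho\,\sigma_i^{d'}A_i(z_i)$ for power costs and at most $\theta^{d'}\rho\,\sigma_iA_i(z_i)$ in general. Add the two parts and use $\sigma_i-\sigma_i^{d'}\le\gamma$.
\end{proof}

\begin{lemma}\label{lem:safe}
Every base visited by Algorithm~\ref{alg} is safe.
\end{lemma}
\begin{proof}
At the initial base all losses vanish. Suppose that $\z$ is safe and that the algorithm moves to $\z'=\z-\one_J$. Given $\abf'\in\{0,\dots,T\}^n$, put
\[
J_0=\{i\in J:a'_i=0\},\qquad J_1=J\setminus J_0,\qquad\abf=\abf'-\one_{J_1}.
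\]
Then $\z+\abf\ge\z'+\abf'$. We compare $L'=L^{\bbf}_{\z'}(\abf')$ with $L=L^{\bbf}_{\z}(\abf)$.
\begin{itemize}
\item If $\bbf\notin\Gamma_{\z}(J)$, then $u^{\bbf}(\z')=u^{\bbf}(\z)$ by integrality, so $L'\le L$.
\item If $\bbf\in\Gamma_{\z}(J_0)$, then $u^{\bbf}(\z')=u^{\bbf}(\z)+1=u^{\bbf}(\z'+\abf')$, so $L'=0$.
\item Otherwise $L'\le L+1$, so $\ell_{L'}\le\ell_L+\Delta_1$.
\end{itemize}
Since $E(J)\ge E(J_0)$, the bids of the third kind have total budget at most $M_1\sum_{i\in J_1}A_i(z_i-1)$. With $g_1=\Delta_1M_1$, \eqref{eq:A} and (T3), we obtain
\begin{align*}
F_{\z'}(\abf')&\le\sum_{\bbf}\beta(\bbf)\ell_{L^{\bbf}_{\z}(\abf)}-\sum_{i\notin J}A_i(z_i)g_{a_i}-\sum_{i\in J_1}A_i(z_i-1)(g_{a_i+1}-g_1)\\
&\le F^\varepsilon_{\z}(\abf)-\varepsilon\sum_{i\notin J}A_i(z_i)g_{a_i}.
\end{align*}

Write $\wedge$ and $\vee$ for the coordinate-wise minimum and maximum. By \eqref{eq:loss}, a bid's loss at $\abf\wedge\abf^*$ is the smaller of its losses at $\abf$ and $\abf^*$, and its loss at $\abf\vee\abf^*$ is at least the larger one. The other terms of $F^\varepsilon_{\z}$ are separable, so
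\[
F^\varepsilon_{\z}(\abf)+F^\varepsilon_{\z}(\abf^*)\le F^\varepsilon_{\z}(\abf\wedge\abf^*)+F^\varepsilon_{\z}(\abf\vee\abf^*).
\]
The vector $\abf^*$ is a maximizer and vanishes on $J$, and $\z$ is safe. Hence
\[
F^\varepsilon_{\z}(\abf)\le F^\varepsilon_{\z}(\abf\wedge\abf^*)\le\varepsilon\sum_{i\notin J}A_i(z_i)g_{a_i},
\]
which gives $F_{\z'}(\abf')\le0$.
\end{proof}

Call $(\p,\s)$ \emph{$\delta$-sellable} if there are payments $f_i^{\bbf}\ge0$ with $\sum_if^{\bbf}_i\le\beta(\bbf)$ and $\sum_{\bbf}f^{\bbf}_i=p_is_i$ such that
\[
f_i^{\bbf}>0\quad\Longrightarrow\quad b_i/p_i\ge e^{-\delta}\max\{1,\max_jb_j/p_j\}.
\]
Bidders may be rationed here. The next lemma uses the concavity of $\ell$ to find such payments.

\begin{lemma}\label{lem:sellable}
The pair $(\p,\s)$ computed by Algorithm~\ref{alg} is $\delta$-sellable.
\end{lemma}
\begin{proof}
Let $\y=\z+\abf^*$ and $L^{\bbf}=L^{\bbf}_{\z}(\abf^*)$ at termination. Rounding changes values by a factor less than $\theta$. It therefore suffices to pay $m_i$ to each good $i$ out of the budgets of bids that want it at $\y$. These payments can then be scaled down to $p_is_i$.

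Let $Z=\{i:a_i^*=0\}$. The stopping rule and \eqref{eq:A} give $\beta(\Gamma_{\z}(J))\ge\sum_{i\in J}m_i$ for all $J\subseteq Z$. By the max-flow min-cut theorem, the goods in $Z$ can be paid by bids that want them at $\z$. A bid that wants $i\in Z$ at $\z$ also wants it at $\y$, and it has $L^{\bbf}=0$.

If $\bbf$ wants $i\notin Z$ at $\y$, then
\[
L^{\bbf}\ge(w_i^{\bbf}-z_i)-(w_i^{\bbf}-y_i)=a_i^*\ge1.
\]
So its budget has not been used yet, and $\Delta_{L^{\bbf}}\le\Delta_{a_i^*}$. Let $J$ be disjoint from $Z$. Replacing $\abf^*$ by $\abf^*-\one_J$ reduces the loss of each bid in $\Gamma_{\y}(J)$ by one and changes no other loss. Optimality of $\abf^*$ implies
\[
\sum_{\bbf\in\Gamma_{\y}(J)}\beta(\bbf)\Delta_{L^{\bbf}}\ge\sum_{i\in J}\Delta_{a_i^*}m_i .
\]
Hence there is a flow from bids to the goods outside $Z$ that they want at $\y$, in which $\bbf$ sends at most $\beta(\bbf)\Delta_{L^{\bbf}}$ and $i$ receives $\Delta_{a_i^*}m_i$. Divide all flow into $i$ by $\Delta_{a_i^*}$. Then $i$ receives $m_i$, and $\bbf$ pays at most $\beta(\bbf)$.
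\end{proof}

Clearing the market removes rationing and rounding errors at little cost. For $\delta=0$, the next lemma reflects the familiar fact that sellable prices lie below equilibrium prices \citep{DPSV08,Vaz25}.

\begin{lemma}\label{lem:clear}
Let $\delta\ge0$ and let $(\p,\s)$ be $\delta$-sellable. The prices $\p^*$ of any clearing outcome for $\s$ satisfy $\langle\p^*,\s\rangle\ge(1-\sqrt\delta)\langle\p,\s\rangle$.
\end{lemma}
\begin{proof}
Delete the goods with $s_i=0$, and write $x^+=\max\{x,0\}$. Put $\nu_i=\ln(p_i/p_i^*)$ and
\[
G^{\bbf}=\ln\max\{1,\max_jb_j/p_j^*\}-\ln\max\{1,\max_jb_j/p_j\}.
\]
If $f^{\bbf}_i>0$, then $G^{\bbf}\ge\nu_i-\delta$. If $G^{\bbf}>0$, then $\bbf$ spends its whole budget in the clearing outcome, and every good $j$ that it buys there has $\nu_j\ge G^{\bbf}$. Therefore
\[
\sum_ip_is_i(\nu_i^+-\delta)\le\sum_{\bbf}\beta(\bbf)(G^{\bbf})^+\le\sum_ip_is_ie^{-\nu_i}\nu_i^+ .
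\]
Let $\xi_i=(1-e^{-\nu_i})^+\le\nu_i^+$. The last display gives $\sum_ip_is_i\xi_i^2\le\delta\langle\p,\s\rangle$. By the Cauchy--Schwarz inequality, $\langle\p-\p^*,\s\rangle\le\sum_ip_is_i\xi_i\le\sqrt\delta\,\langle\p,\s\rangle$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
We first bound the number of iterations. Suppose that $\z$ is safe and $z_i<-2W$. Take a bid $\bbf$ with $b_i>0$, and let $S$ be the set of goods that it wants at $\z$. Then $L^{\bbf}_{\z}(\one_S)=1$, and $z_j\le z_i+2W<0$ for $j\in S$. Safety and \eqref{eq:phi} give
\[
\beta(\bbf)\le M_1\sum_{j\in S}A_j(z_j)\le M_1\theta^{1+z_i+2W}\sum_j\varphi_j(1).
\]
So $-z_i$ is bounded above by a polynomial in the input size. Every iteration except the last lowers a coordinate, and Lemma~\ref{lem:safe} shows that there are polynomially many iterations.

Both maximizations in the loop are maximum-weight closure problems, which reduce to minimum cuts \citep{Pic76}. For $E$, choosing a good forces choosing the bids that want it. For $F^\varepsilon_{\z}$, we use two kinds of nodes. A node $(i,k)$ with $1\le k\le T$ stands for $a_i\ge k$, has weight $-(1-\varepsilon)A_i(z_i)\Delta_kM_k$, and forces $(i,k-1)$ if $k>1$. A node $(\bbf,k)$ with $1\le k\le\min\{T,u^{\bbf}(\z)\}$ has weight $\beta(\bbf)\Delta_k$. It forces every node $(j,\,k-u^{\bbf}(\z)+w_j^{\bbf}-z_j)$ whose second entry is positive. This encoding is correct by \eqref{eq:loss}, so the running time is polynomial.

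At termination, apply Lemma~\ref{lem:target} with $q=\theta^{z_i}$ and $\mu=a_i^*\delta$, and multiply the resulting quantity by $1-\varepsilon$. By (T2) and the monotonicity of $M$, the new quantity is at most $m_i/p_i$. By convexity of $\psi_i$, it earns at least $(1-\varepsilon)A_i(z_i)/\theta$. Thus $p_is_i-\psi_i(s_i)\ge(1-\varepsilon)^3A_i(z_i)$, while $p_is_i\le d'A_i(z_i)$. Lemmas~\ref{lem:sellable} and~\ref{lem:clear} show that the returned outcome has profit at least
\[
\big((1-\varepsilon)^3-\varepsilon d'\big)\sum_iA_i(z_i).
\]
For sufficiently small $\varepsilon$, both ratios follow from Lemmas~\ref{lem:upper} and~\ref{lem:safe}.
\end{proof}

\begin{remark}
The descent only selects the supply $\s$. Bidders receive an ordinary market-clearing outcome for that supply. The final base certifies the upper bound of Lemma~\ref{lem:upper}, and its safety can be checked with one minimum cut.
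\end{remark}

\section{The Lower Bound}

We start from a market with one good in which no price earns more than $1$. We then link many copies of it through a graph. A large independent set lets the seller charge different prices in different copies and earn almost $\rho$ per copy. Conversely, any outcome that earns noticeably more than $1$ per copy reveals an independent set of linear size.

\begin{theorem}\label{thm:hard}
Fix a rational $d>1$. If Problem~\eqref{eq:problem} with costs $\psi_i(x)=x^d$ has a polynomial-time algorithm with a constant ratio below $\rho_d$, then Vertex Cover has a polynomial-time algorithm with a constant ratio below $2$. This holds even if, within each bid, all positive values are equal.
\end{theorem}

The following proposition, proved in Appendix~\ref{app}, describes the one-good market. In it, $B_k$ is the total budget of the bidders whose value is at least $P_k$.

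\begin{proposition}\label{prop:market}
For every $\varepsilon>0$ there are integers $Q\ge2$ and $h\ge1$ and rationals
\[
P_1>\dots>P_Q>0,\qquad0=B_0<B_1<\dots<B_Q,\qquad0=\tau_0<\tau_1<\dots<\tau_Q=1
\]
such that every $2^h\tau_{k-1}/\tau_k$ is an integer and the following hold.
\begin{enumerate}
\item[(a)] There are $0\le\alpha_1\le\dots\le\alpha_Q$ and $1\ge\lambda_1\ge\dots\ge\lambda_Q\ge0$ with $\alpha_k+\lambda_kB_k\le1$ and $m-(m/P_k)^d\le\alpha_k+\lambda_km$ for all $k$ and all $m\ge0$.
\item[(b)] With $m_k=(\tau_kB_k-\tau_{k-1}B_{k-1})/(\tau_k-\tau_{k-1})$,
\[
\sum_{k=1}^Q(\tau_k-\tau_{k-1})\big(m_k-(m_k/P_k)^d\big)>\rho-\varepsilon.
\]
\end{enumerate}
\end{proposition}

Fix these numbers for some $\varepsilon\in(0,1)$, and let $0<\eta\le1/4$. Let $G$ be a graph on a vertex set $V$ with a perfect matching, and write $\bar v$ for the partner of $v$. Put $C(v)=\{v,\bar v\}$, and let $N(v)$ be the set of neighbors of $\bar v$. Both sets contain $v$.

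Let $K=(Q-1)h$. Split the coordinates $1,\dots,K$ into consecutive blocks of length $h$, numbered $2,\dots,Q$. The auction has one good for each $\ubf\in V^K$, with cost $x^d$. It has one bid $(k,\vbf)$ for each $k\in\{1,\dots,Q\}$ and $\vbf\in V^K$. This bid has budget $B_k-B_{k-1}$. Its value is $P_k$ for the goods in
\[
S_k(\vbf)=\{\ubf:\ u_j\in C(v_j)\text{ in the blocks}\le k,\quad u_j\in N(v_j)\text{ in the blocks}>k\},
\]
and $0$ for all others. Note that $\vbf\in S_k(\vbf)$. The auction has polynomial size, since $K$ is a constant.

\begin{lemma}\label{lem:yes}
If $G$ has an independent set $I$ with $|I|\ge(1/2-2\eta)|V|$, then $\OPT\ge(1-4\eta)^K(\rho-\varepsilon)|V|^K$.
\end{lemma}
\begin{proof}
Let $V_0$ consist of the vertices of $I$ and their partners. Then $|V_0|\ge(1-4\eta)|V|$, and each matched pair in $V_0$ has exactly one vertex in $I$. For $\vbf\in V_0^K$, read the indicators of $v_j\in I$ in block $k$ as a binary number. Call the block \emph{high} if this number is at least $2^h\tau_{k-1}/\tau_k$. The \emph{phase} of $\vbf$ is the number of its last high block, or $1$ if it has none. The fraction of tuples in $V_0^K$ with phase at most $k$ is $\prod_{k'>k}\tau_{k'-1}/\tau_{k'}=\tau_k$. Price the goods of phase $k$ at $P_k$, and the goods outside $V_0^K$ at $2P_1$.

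If $v\in V_0\setminus I$, then $\bar v\in I$, so $N(v)$ avoids $I$. Let $\vbf\in V_0^K$ and $\ubf\in S_k(\vbf)\cap V_0^K$. A block after $k$ can therefore be high in $\ubf$ only if it is high in $\vbf$. So the phase of $\ubf$ is at most the maximum of $k$ and the phase of $\vbf$.

Only bids $(k,\vbf)$ with $\vbf\in V_0^K$ will pay. If the phase of $\vbf$ exceeds $k$, the bid pays its whole budget to the good $\vbf$. Otherwise consider the group of tuples obtained from $\vbf$ by replacing any entries in the blocks $\le k$ by their partners. These groups partition the tuples of phase at most $k$, and a fraction $1-\tau_{k-1}/\tau_k$ of each group has phase exactly $k$. The bid spreads its budget evenly over those goods of its group. In both cases it pays only for cheapest goods of $S_k(\vbf)$, at a price of at most $P_k$.

Each good of phase $k$ receives
\[
B_{k-1}+(B_k-B_{k-1})\frac{\tau_k}{\tau_k-\tau_{k-1}}=m_k .
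\]
So supplying $m_k/P_k$ units of each such good, and nothing outside $V_0^K$, is $0$-sellable. Lemma~\ref{lem:clear} and Proposition~\ref{prop:market}(b) give $\OPT\ge(\rho-\varepsilon)|V_0|^K$.
\end{proof}

\begin{lemma}\label{lem:no}
From an envy-free outcome with profit greater than $(1+\eta KQB_Q)|V|^K$, one can find in polynomial time an independent set of $G$ with more than $\eta|V|$ vertices.
\end{lemma}
\begin{proof}
Let the \emph{class} $\chi(\ubf)$ of a good be the largest $k$ with $p_{\ubf}\le P_k$, or $0$ if there is none. For $0\le j\le K$, let $\chi^j(\vbf)$ be the largest class of a good in
\[
C(v_1)\times\dots\times C(v_j)\times N(v_{j+1})\times\dots\times N(v_K).
\]
The bid $(k,\vbf)$ buys only goods of class $\chi_k(\vbf):=\chi^{(k-1)h}(\vbf)$, and it buys nothing unless $\chi_k(\vbf)\ge k$. Goods of class $0$ are unsold, and we put $\alpha_0=0$. A good of class $c\ge1$ that receives payments $m$ earns at most $m-(m/P_c)^d\le\alpha_c+\lambda_cm$. So the profit is at most
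\begin{equation}\label{eq:no}
\sum_{\vbf\in V^K}\Big(\alpha_{\chi(\vbf)}+\sum_{k:\ \chi_k(\vbf)\ge k}(B_k-B_{k-1})\lambda_{\chi_k(\vbf)}\Big).
\end{equation}
Each summand is at most $1+B_Q$.

Call $\vbf$ \emph{regular} if $\chi^0(\vbf)\ge\dots\ge\chi^K(\vbf)$. We show that its summand is then at most $1$. This is clear if the inner sum is empty. Otherwise let $k$ be its largest index, and put $c=\chi_k(\vbf)\ge k$. Regularity gives $\chi_{k'}(\vbf)\ge c$ for $k'\le k$. Also $\chi(\vbf)\le c$, because $\vbf\in S_k(\vbf)$. The summand is therefore at most $\alpha_c+\lambda_cB_k\le\alpha_c+\lambda_cB_c\le1$.

By \eqref{eq:no}, more than $\eta KQ|V|^K$ tuples are irregular. Hence, for some $j\in\{1,\dots,K\}$ and $c\in\{1,\dots,Q\}$, more than $\eta|V|^K$ tuples satisfy $\chi^{j-1}(\vbf)<c\le\chi^j(\vbf)$. Fix all coordinates except $v_j$ so that the set $X$ of such values $v_j$ has more than $\eta|V|$ elements. Let $Y$ be the set of $j$-th coordinates of the goods of class at least $c$ in
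\[
C(v_1)\times\dots\times C(v_{j-1})\times V\times N(v_{j+1})\times\dots\times N(v_K).
\]
For $v\in X$, the set $C(v)$ meets $Y$ and $N(v)$ does not. Since $v\in N(v)$, this means that $\bar v$ lies in $Y$ and has no neighbor in $Y$. Thus $\{\bar v:v\in X\}$ is independent. We find it by trying all choices of $j$, $c$ and the other coordinates.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Suppose that the ratio $\rho-2\varepsilon$ is achievable for some $\varepsilon\in(0,1)$. Apply Proposition~\ref{prop:market}, and choose $\eta\in(0,1/4]$ so small that
\[
(1-4\eta)^K\frac{\rho-\varepsilon}{\rho-2\varepsilon}>1+\eta KQB_Q.
\]
By Lemmas~\ref{lem:yes} and~\ref{lem:no}, we can then find an independent set of size greater than $\eta|V|$ whenever $G$ has a perfect matching and an independent set of size at least $(1/2-2\eta)|V|$.

By \citet{NT75}, approximating Vertex Cover reduces in polynomial time, without loss in the ratio, to graphs in which every cover contains at least half of the vertices. Take such a graph with $n_0$ vertices. Let $V$ be the vertex set of a maximal matching, which is a cover, and let $G$ be the subgraph induced by $V$. Run the above procedure on $G$. Return the smaller of $V$ and the complement, in the whole graph, of the independent set found, if there is one.

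If $|V|\le(1-\eta)n_0$, or if every cover has at least $(1/2+\eta)n_0$ vertices, then $V$ has ratio at most $2-\eta$. Otherwise $G$ has a cover of size at most $(1/2+\eta)|V|/(1-\eta)\le(1/2+2\eta)|V|$. The procedure then finds an independent set with at least $\eta n_0/2$ vertices, and its complement has ratio at most $2-\eta$.
\end{proof}

\section{Conclusion}

For separable power costs of degree $d$, the profit of the arctic auction can be approximated in polynomial time within every constant above $\rho_d$. No constant below $\rho_d$ is possible unless the factor $2$ for Vertex Cover can be improved. Under the same assumption, the threshold for efficiently computable costs of elasticity at least $d$ lies between $\rho_d$ and $(1+\gamma)\rho_d$, and its exact value remains open. Our guarantees do not cover costs whose marginal cost is positive from the first unit.

\appendix
\section{Proofs of Propositions~\ref{prop:schedule} and~\ref{prop:market}}\label{app}

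For $0<t<1/(d-1)$ define
\[
\pi(t)=(1+t)t^{-1/d},\qquad\omega(t)=\frac{1-(d-1)t}{1+t}.
\]
A good with cost $x^d$ that receives payments $1+t$ at price $\pi(t)$ incurs cost $t$ and earns exactly $1$. The function $\omega$ decreases from $1$ to $0$ with $\omega'<0$. Moreover $\pi'/\pi=-\omega/(td)<0$ and $\pi(0+)=\infty$.

\begin{lemma}\label{lem:ode}
Equation~\eqref{eq:ode} has a unique solution $r>1$, and it is nonincreasing. The functions
\[
\kappa(t)=\frac{d\cdot t\,r(t)^{d-1}}{1+t},\qquad H(t)=(d-1)\,t\,r(t)^d
\]
satisfy
\begin{equation}\label{eq:ids}
\frac{\kappa'}\kappa=-\frac r{r-1}\frac{\pi'}\pi>0,\qquad H'=(1+t)\kappa',\qquad H=(d-1)(\kappa\pi/d)^{d'}.
\end{equation}
There is a unique $t^*<1/(d-1)$ with $\kappa(t^*)=1$, and $\rho=H(t^*)$ satisfies \eqref{eq:bounds}.
\end{lemma}
\begin{proof}
With $v=(d-1)(r-1)$, the equation becomes
\[
v'=\frac{d-1+v}{td}\Big(\frac\omega v-1\Big),\qquad v(0+)=1.
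\]
For $0<s<1/(d-1)$, let $v_s$ be the forward solution with $v_s(s)=\omega(s)$. The right-hand side vanishes on the graph of $\omega$, and $\omega'<0$. So $v_s$ stays above $\omega$, is nonincreasing, and exists on $[s,1/(d-1))$. Solutions cannot cross, so $v_s$ increases as $s\downarrow0$. The limit $v$ is nonincreasing and satisfies $\omega\le v\le1$. It solves the equation by dominated convergence in the integral form on compact intervals. The right-hand side is decreasing in $v>0$. Hence the distance between two positive solutions is nonincreasing in $t$, and the initial condition gives uniqueness.

Put $X=rt^{1/d}$, so that $\kappa=d\cdot X^{d-1}/\pi$ and $H=(d-1)X^d$. This gives the last identity in \eqref{eq:ids}. By \eqref{eq:ode},
\[
\frac{X'}X=\frac{\omega}{td\,(d-1)(r-1)}.
\]
Consequently $\kappa'/\kappa=\frac{\omega}{td}\cdot\frac r{r-1}$, and both $H'$ and $(1+t)\kappa'$ equal $r^d\omega/(r-1)$.

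We have $\kappa(0+)=H(0+)=0$. Suppose that $\kappa<1$ throughout. As $t\to1/(d-1)$, the function $\kappa$ tends to $\lim r^{d-1}\ge1$. This forces $r\to1$, $\kappa\to1$ and $H\to1$. But $\lim H=\int(1+t)\kappa'>1$, a contradiction. So $t^*$ exists, and it is unique because $\kappa'>0$.

Finally, $\rho=\int_0^1(1+t)\,\mathrm d\kappa$ and $1+t=\big(1-\kappa/(d\cdot r^{d-1})\big)^{-1}$. Since $1<r\le d'$, we have $d\le d\cdot r^{d-1}\le1/\gamma$. Integrating over $\kappa$ gives \eqref{eq:bounds}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:schedule}]
For $\mu\ge0$, let $t\in(0,t^*]$ be given by $\pi(t)=e^\mu\pi(t^*)$. Set $\ell(\mu)=1-\kappa(t)$ and $M(\mu)=1+t$. By \eqref{eq:ids}, $\ell'(\mu)=\kappa r/(r-1)$. This expression increases with $t$, and $t$ decreases to $0$ as $\mu$ grows. Together with $1+t^*<d'$, this proves (a).

The last identity in \eqref{eq:ids} at $t^*$ gives $\rho^{d-1}=\gamma\pi(t^*)^d$. Since $M(\mu)e^{-\mu}=\pi(t^*)t^{1/d}$, part (b) follows. The same identity gives $H(t)=\rho\,\sigma(\mu)^{d'}$, and the second identity gives $g(\mu)=\rho-H(t)$. This proves (c).
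\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:market}]
Define
\[
\tau(t)=\exp\Big(-\int_t^{t^*}\frac{\mathrm ds}{(r(s)-1)(1+s)}\Big).
\]
For a partition $0<t_1<\dots<t_Q=t^*$, put
\[
P_k=\pi(t_k),\quad B_k=1+t_k,\quad\tau_k=\tau(t_k),\quad\alpha_k=(d-1)t_k,\quad\lambda_k=\omega(t_k).
\]
The line $\alpha_k+\lambda_km$ is tangent to the concave function $m-(m/P_k)^d$ at $m=B_k$, where both equal $1$. This gives (a).

We have $\tau=(r-1)(1+t)\tau'$, and hence $((1+t)\tau)'=r(1+t)\tau'$. By Cauchy's mean value theorem, for $k\ge2$ the number $m_k$ is a value of $r(t)(1+t)$ on $[t_{k-1},t_k]$. Also $m_1=B_1$. If we keep $t_1$ fixed and refine the partition, the sum in (b) therefore converges to
\[
\tau(t_1)+\int_{t_1}^{t^*}\big(r(1+t)-tr^d\big)\tau'\,\mathrm dt.
\]
Let $\Phi=H+(1-\kappa)(1+t)$. By \eqref{eq:ids}, $\Phi'=1-\kappa$, so
\[
(\tau\Phi)'=\big(H+(1-\kappa)r(1+t)\big)\tau'=\big(r(1+t)-tr^d\big)\tau'.
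\]
As $\Phi(t^*)=\rho$, the limit equals $\rho+\tau(t_1)(1-\Phi(t_1))$. This tends to $\rho$ as $t_1\to0$, because $\Phi(0+)=1$. So (b) holds for small $t_1$ and a fine partition.

Now round the $P_k$ and $B_k$ down to nearby rationals, which preserves (a). Replace the ratios $\tau_{k-1}/\tau_k$ for $k\ge2$ by nearby dyadic rationals, keeping $\tau_Q=1$. The inequality in (b) is strict, so it survives sufficiently small changes.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Anshelevich et al.(2015)]{AKS15} E.~Anshelevich, K.~Kar and S.~Sekar. Envy-free pricing in large markets: Approximating revenue and welfare. arXiv:1503.00340, 2015.

\bibitem[Baldwin et al.(2026)]{BKL26} E.~Baldwin, P.~Klemperer and E.~Lock. Solving the Arctic product-mix auction. arXiv:2609.36346, 2026.

\bibitem[Briest and Krysta(2007)]{BK07} P.~Briest and P.~Krysta. Buying cheap is expensive: Hardness of non-parametric multi-product pricing. In \emph{SODA}, 2007.

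\bibitem[Chalermsook et al.(2013)]{CLN13} P.~Chalermsook, B.~Laekhanukit and D.~Nanongkai. Graph products revisited: Tight approximation hardness of induced matching, poset dimension and more. In \emph{SODA}, 2013.

\bibitem[Demange et al.(1986)]{DGS86} G.~Demange, D.~Gale and M.~Sotomayor. Multi-item auctions. \emph{Journal of Political Economy} 94, 1986.

\bibitem[Devanur et al.(2008)]{DPSV08} N.~Devanur, C.~Papadimitriou, A.~Saberi and V.~Vazirani. Market equilibrium via a primal-dual algorithm for a convex program. \emph{Journal of the ACM} 55, 2008.

\bibitem[Fichtl(2022)]{Fic22} M.~Fichtl. Computing candidate prices in budget-constrained product-mix auctions. arXiv:2208.02633, 2022.

\bibitem[Finster et al.(2025)]{FGL25} S.~Finster, P.~Goldberg and E.~Lock. Competitive and revenue-optimal pricing with budgets. arXiv:2310.03692, version of April 2025.

\bibitem[Garg et al.(2026a)]{GLV26} J.~Garg, E.~Lock and V.~Vazirani. Efficiently restructuring sovereign debt via Arctic auctions with convex costs. arXiv:2606.09631, 2026.

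\bibitem[Garg et al.(2026b)]{GTV26} J.~Garg, S.~Taherijam and V.~Vazirani. A strongly polynomial algorithm for Arctic auctions. arXiv:2604.24756, 2026.

\bibitem[Guruswami et al.(2005)]{GHK05} V.~Guruswami, J.~Hartline, A.~Karlin, D.~Kempe, C.~Kenyon and F.~McSherry. On profit-maximizing envy-free pricing. In \emph{SODA}, 2005.

\bibitem[Khot and Regev(2008)]{KR08} S.~Khot and O.~Regev. Vertex cover might be hard to approximate to within $2-\varepsilon$. \emph{Journal of Computer and System Sciences} 74, 2008.

\bibitem[Klemperer(2018)]{Kle18} P.~Klemperer. Product-mix auctions. Working paper, Nuffield College, Oxford, 2018.

\bibitem[Mishra and Parkes(2009)]{MP09} D.~Mishra and D.~Parkes. Multi-item Vickrey--Dutch auctions. \emph{Games and Economic Behavior} 66, 2009.

\bibitem[Nemhauser and Trotter(1975)]{NT75} G.~Nemhauser and L.~Trotter. Vertex packings: Structural properties and algorithms. \emph{Mathematical Programming} 8, 1975.

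\bibitem[OpenAI(2026)]{OAI26} OpenAI. The factor-two hardness threshold for Vertex Cover. Preprint, github.com/openai/math, September 2026.

\bibitem[Picard(1976)]{Pic76} J.-C.~Picard. Maximal closure of a graph and applications to combinatorial problems. \emph{Management Science} 22, 1976.

\bibitem[Vazirani(2025)]{Vaz25} V.~Vazirani. Arctic auctions, linear Fisher markets, and rational convex programs. arXiv:2511.21637, 2025.

\end{thebibliography}

\end{document}
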